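# Lebesgue-type Inequality for Orthogonal Matching Pursuit in Interpolation Norms for μ-coherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal D$ be a dictionary of coherence at most $\mu$ in a real Hilbert space, and let $(2m-1)\mu<1$. We prove that $m$ steps of Orthogonal Matching Pursuit give a near-best $m$-term approximation simultaneously in all exact interpolation norms between the atomic norm of $\mathcal D$ and its dual. The Hilbert norm is one of them. For $m\le 1/(20\mu)$ the constant is at most $1+12m\mu$ in all these norms, and at most $1.47$ in the Hilbert norm. For $m\ge2$ and norms that have an interpolation exponent, we find the worst-case constant up to an absolute factor. In the dual norm we find it exactly when $2m\mu<1$.

***Keywords**: orthogonal matching pursuit, Lebesgue-type inequalities, coherence, atomic norm, interpolation*

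## 1. Introduction

A Lebesgue-type inequality compares the error of a greedy algorithm with the error of best $m$-term approximation. For an orthonormal basis, keeping the $m$ largest coefficients is optimal in every symmetric norm of the coefficients at once. We show that this property survives, up to a constant, for Orthogonal Matching Pursuit in a redundant dictionary of coherence less than $1/(2m-1)$. This strengthens the theorems of Livshitz [8] and of Ye and Wei [15], which concern the Hilbert norm only.

Let $H$ be a real Hilbert space. A *dictionary* is a set $\mathcal D$ of unit vectors whose span is dense in $H$. For $\mu>0$, we call it *$\mu$-coherent* if

$$|\langle g,g'\rangle|\le\mu\qquad\text{for all distinct } g,g'\in\mathcal D. \tag{1}$$

For a finite set $\Lambda\subset\mathcal D$, let $P_\Lambda$ be the orthogonal projection onto its span, and let $Q_\Lambda:=I-P_\Lambda$.

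ORTHOGONAL MATCHING PURSUIT (OMP). Start from $f_0:=f\in H$. Given $f_n$, choose $g_{n+1}\in\mathcal D$ maximizing $|\langle f_n,g\rangle|$, and put

$$f_{n+1}:=Q_{\{g_1,\dots,g_{n+1}\}}f .$$

As usual, the maxima are assumed to be attained. Ties may be broken arbitrarily.

Let $\Sigma_m$ be the set of linear combinations of at most $m$ elements of $\mathcal D$. For a norm $N$ put

$$\sigma_m(f)_N:=\inf_{h\in\Sigma_m}N(f-h).$$

We omit the subscript for the Hilbert norm. The classical inequalities have the form

$$\|f_{A(m)}\|\le B(m)\,\sigma_m(f),\qquad m\le C(\mu). \tag{2}$$

Gilbert, Muthukrishnan and Strauss [5] obtained (2) with $A(m)=m$ and $B(m)=8\sqrt m$. Tropp [13] lowered the factor to $\sqrt{1+6m}$ for $m\le1/(3\mu)$.

Bounded factors were then obtained at the price of extra steps. Donoho, Elad and Temlyakov [4] have $B(m)=24$, $A(m)=\lfloor m\log m\rfloor$ and $C(\mu)=1/(20\mu^{2/3})$. Temlyakov and Zheltov [12] have $B(m)=3$ and $A(m)=m\lfloor2^{\sqrt{\log m}}\rfloor$, provided $m2^{\sqrt{2\log m}}\le1/(26\mu)$. Livshitz [8] reached $A(m)=2m$, $B(m)=2.7$ and $C(\mu)=1/(20\mu)$. Ye and Wei refined his constant.

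**Theorem 1** ([15]). *If $\mathcal D$ is $\mu$-coherent and $1\le m\le1/(20\mu)$, then for all $f\in H$ and $\varepsilon>0$,*

$$\|f_{2m}\|\le2.47(1+\varepsilon)\,\sigma_m(f).$$

The later paper [11] treats the orthogonal super greedy algorithm. For OMP it reaches the range $1/(18\mu)$ and also improves Livshitz's constant. Under restricted isometry and related assumptions, inequalities with $A(m)$ a constant multiple of $m$ are proved in [16, 9, 3]. Mixed-norm estimates under restricted isometry are given in [14].

The dictionary defines two further norms:

$$\|f\|_\infty:=\sup_{g\in\mathcal D}|\langle f,g\rangle|,\qquad \|f\|_1:=\sup\{|\langle f,u\rangle|:\ u\in H,\ \|u\|_\infty\le1\}.$$

The second, which may be infinite, is the *atomic norm*. Its unit ball is the closed convex hull of $\pm\mathcal D$. Savu and Temlyakov studied the first norm in Banach spaces. In a Hilbert space their result reads as follows.

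**Theorem 2** ([10]). *If $\mathcal D$ is $\mu$-coherent and $m\le1/(3\mu)$, then $\|f_m\|_\infty\le13.5\,\sigma_m(f)_\infty$.*

We treat the whole scale between these two norms. For a bounded linear operator $R$ on $H$, let $\|R\|_1$ and $\|R\|_\infty$ denote the corresponding operator norms. Let $N$ be a norm on $H$, with the value $+\infty$ allowed. Following [2], we call $N$ an (exact) *interpolation norm* if

$$N(Rf)\le\max(\|R\|_1,\|R\|_\infty)\,N(f)$$

for all $f$ and all $R\neq0$ with both operator norms finite. It has *exponent* $s\in[0,1]$ if the maximum can be replaced by $\|R\|_1^s\|R\|_\infty^{1-s}$. Here are the main examples.

- The norms $\|\cdot\|_\infty$, $\|\cdot\|$ and $\|\cdot\|_1$ have exponents $0$, $1/2$ and $1$. For the Hilbert norm this is Lemma 1 below.
- For each $t>0$, the functional $K(t,f):=\inf_p(\|p\|_1+t\|f-p\|_\infty)$ is an interpolation norm.
- For $0<s<1$ and $1\le q\le\infty$, the $L_q(dt/t)$-norm of $t^{s-1}K(t,f)$ has exponent $s$. For an orthonormal basis it is equivalent to the Lorentz norm $\ell_{1/s,q}$ of the coefficients.

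Our main result says that the residual of OMP is a bounded linear image of the residual of any $m$-term approximant. Put

$$\eta:=\frac{1-(2m-1)\mu}{1+\mu}. \tag{3}$$

**Theorem 3.** *Let $\mathcal D$ be $\mu$-coherent, $m\ge1$ and $(2m-1)\mu<1$. For all $f\in H$ and $h\in\Sigma_m$ there is a bounded linear operator $R$ on $H$ such that*

$$f_m=R(f-h),\qquad\|R\|_\infty\le B_\infty,\qquad\|R\|_1\le B_1, \tag{4}$$

*where*

$$B_\infty=\frac4\eta,\qquad B_1=\frac{56}{\eta}\min\Big(m,\frac1\eta\Big). \tag{5}$$

*If $m\le1/(20\mu)$, one may take instead*

$$B_\infty=1+7m\mu,\qquad B_1=1+12m\mu. \tag{6}$$

*Consequently $N(f_m)\le B_1\,\sigma_m(f)_N$ for every interpolation norm $N$. If $N$ has exponent $s$, then*

$$N(f_m)\le B_1^sB_\infty^{1-s}\,\sigma_m(f)_N. \tag{7}$$

The case $s=1/2$ contains Theorem 1. Indeed, for $m\le1/(20\mu)$ it gives

$$\|f_{2m}\|\le\|f_m\|\le\sqrt{(1+7m\mu)(1+12m\mu)}\;\sigma_m(f)\le1.47\,\sigma_m(f).$$

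The range $(2m-1)\mu<1$ cannot be enlarged, because outside it $m$ steps may fail to recover an element of $\Sigma_m$ [12].

Since one operator serves all the norms, different parts of the error can be measured in different norms. This yields a Hilbert-norm estimate with no upper limit on the number of steps.

**Corollary.** *Under the assumptions of Theorem 3, for every $j\ge1$,*

$$\|f_{m+j}\|^2\le\inf_{h\in\Sigma_m,\ p\in H}\Big(B_1B_\infty\|f-h-p\|^2+\frac{4B_1^2}{j}\|p\|_1^2\Big).$$

For the norm $\|\cdot\|_\infty$ we can find the exact constant.

**Theorem 4.** *Let $\mathcal D$ be $\mu$-coherent, $n\ge m\ge1$, $(2m-1)\mu<1$ and $(n-1)\mu<1$. Then for all $f\in H$,*

$$\|f_n\|_\infty\le\frac{(1+\mu)^2}{(1-(n-1)\mu)(1-(2m-1)\mu)}\,\sigma_m(f)_\infty. \tag{8}$$

*If $(m+n)\mu<1$, no smaller constant is valid for all $\mu$-coherent dictionaries.*

For $n=m\le1/(3\mu)$, this replaces $13.5$ in Theorem 2 by $4.5$. For every exponent, the bound given by (5) and (7) has the right order.

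**Theorem 5.** *Let $m\ge2$ and $0<\mu<1/(2m-1)$. There are a $\mu$-coherent basis of a finite-dimensional space and an element $f\notin\Sigma_m$ such that, for every $s\in[0,1]$ and every norm $N$ of exponent $s$,*

$$N(f_m)\ge\frac1{53\,\eta}\min\Big(m,\frac1\eta\Big)^s\sigma_m(f)_N.$$

Thus, for $m\ge\max(2,1/\eta)$, the worst-case constants in $\|\cdot\|_\infty$, $\|\cdot\|$ and $\|\cdot\|_1$ have orders $\eta^{-1}$, $\eta^{-3/2}$ and $\eta^{-2}$.

Finally, coherence can be replaced by a uniform version of Tropp's exact recovery condition [13]. Define

$$\theta_n:=\sup_{\#\Lambda\le n}\ \sup_{g\in\mathcal D\setminus\Lambda}\ \min\Big\{\sum_{a\in\Lambda}|c_a|:\ P_\Lambda g=\sum_{a\in\Lambda}c_aa\Big\}.$$

**Theorem 6.** *Let $\mathcal D$ be any dictionary with $\theta_m\le\theta$, where $0<\theta<1$, and put $\eta:=(1-\theta)/(1+\theta)$. Then (4), the resulting inequalities for interpolation norms, and the Corollary hold with $B_\infty=4/\eta$ and $B_1=32/\eta^4$.*

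We do not claim that the numerical constants in (5) and (6), or the power $\eta^{-4}$, are optimal.

As in [8, 15], we split the selected elements according to whether they occur in the approximant $h$. Estimating the residual at the first "wrong" step goes back to [5, 13]. Here each of the first several wrong steps produces an operator that maps $f-h$ to $f_m$ and is well bounded in $\|\cdot\|_\infty$. The average of these operators turns out to be well bounded in $\|\cdot\|_1$ too.

## 2. Preliminary lemmas

The definitions give

$$\|f\|_\infty\le\|f\|\le\|f\|_1,\qquad|\langle f,u\rangle|\le\|f\|_1\|u\|_\infty,\qquad\Big\|\sum_a c_aa\Big\|_1\le\sum_a|c_a|,$$

where the sum runs over finitely many $a\in\mathcal D$. The second assertion of our first lemma is a classical observation of Krein and Lax (see [7]). We include its short proof.

**Lemma 1.** *Let $R$ be a bounded operator on $H$. Then*

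$$\|R\|_1=\sup_{g\in\mathcal D}\|Rg\|_1=\|R^*\|_\infty.$$

*If $\|R\|_1$ and $\|R\|_\infty$ are finite, then $\|R\|^2\le\|R\|_1\|R\|_\infty$.*

*Proof.* Interchanging the suprema of $|\langle Rg,u\rangle|$ over $g\in\mathcal D$ and $\|u\|_\infty\le1$ gives $\|R^*\|_\infty=\sup_g\|Rg\|_1\le\|R\|_1$. The reverse inequality follows from $|\langle Rf,u\rangle|\le\|f\|_1\|R^*u\|_\infty$.

Now let $V:=R^*R$ and $c:=\|R\|_1\|R\|_\infty$, so that $\|V\|_1\le c$. Take $p\in\operatorname{span}\mathcal D$ with $\|p\|=1$. Since $\|V^jp\|^2=\langle V^{2j}p,p\rangle\le\|V^{2j}p\|$, induction gives

$$\|Vp\|^{2^j}\le\|V^{2^j}p\|\le\|V^{2^j}p\|_1\le c^{2^j}\|p\|_1.$$

Taking roots and letting $j\to\infty$, we get $\|Vp\|\le c$. By density, $\|R\|^2=\|V\|\le c$. □

**Lemma 2.** *Let $\#\Lambda\le n$. Then $\|Q_\Lambda\|_1=\|Q_\Lambda\|_\infty\le1+\theta_n$. If $\theta_n<1$, then any set of at most $n+1$ elements of $\mathcal D$ is linearly independent.*

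*Proof.* We have $Q_\Lambda g=0$ for $g\in\Lambda$, and $\|P_\Lambda g\|_1\le\theta_n$ for $g\in\mathcal D\setminus\Lambda$. As $Q_\Lambda$ is self-adjoint, Lemma 1 gives the first claim. If $\theta_n<1$ and $g\notin\Lambda$, then $\|P_\Lambda g\|<1$, so $g\notin\operatorname{span}\Lambda$. □

The next lemma shows that a bound on $\theta_m$ extends to larger sets.

**Lemma 3.** *Let $\theta_m\le\theta<1$ and $\tau:=\theta/(1+\theta)$. If $n\ge m$ and $n\tau<m$, then*

$$\theta_n\le\frac{n\tau}{m-n\tau}.$$

*Proof.* The right side is at least $\theta$, so it is enough to consider $m<\#\Lambda\le n$. Let $g\notin\Lambda$, write $P_\Lambda g=\sum_{a\in\Lambda}c_aa$, and put $X:=\sum|c_a|$. Let $\Lambda'\subset\Lambda$ carry $m$ largest values of $|c_a|$. Then

$$Y:=\sum_{a\in\Lambda\setminus\Lambda'}|c_a|\le\Big(1-\frac mn\Big)X.$$

Applying $P_{\Lambda'}$, we find

$$\sum_{a\in\Lambda'}c_aa=P_{\Lambda'}g-\sum_{a\in\Lambda\setminus\Lambda'}c_aP_{\Lambda'}a.$$

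The set $\Lambda'$ is independent by Lemma 2, so comparing coefficients gives $X-Y\le\theta+\theta Y$. Hence $X\le\theta+(1+\theta)(1-m/n)X$. After division by $1+\theta$, this reads $(m/n-\tau)X\le\tau$. □

A $\mu$-coherent dictionary has $\theta_1\le\mu$. For $\mu<1$, the case $m=1$ of Lemma 3 therefore recovers Tropp's estimate [13]:

$$\theta_n\le\frac{n\mu}{1-(n-1)\mu}\qquad\text{if }(n-1)\mu<1. \tag{9}$$

## 3. Notations

We treat Theorems 3 and 6 together. Assume that $\mathcal D$ is $\mu$-coherent, that $\theta_m\le\theta$, and that $0<\mu\le\theta<1$.

- For Theorems 3 and 4, take $\theta:=m\mu/(1-(m-1)\mu)$, as (9) permits.
- For Theorem 6, take $\mu:=\theta$, which is allowed because $\theta_1\le\theta_m$.

Put

$$\tau:=\frac\theta{1+\theta},\qquad\eta:=1-2\tau,\qquad\tau':=\min\Big(2\tau,\ \tau+\frac\eta4\Big),\qquad\theta':=\frac{\tau'}{1-\tau'}.$$

In both cases $\eta$ agrees with its definition in Section 1. Also $1-2\tau'\ge\eta/2$ and $\theta<\theta'<1$. We need four more constants:

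$$E:=\frac{(1+\theta)(1+\theta')}{1-\theta'}=\frac1{(1-\tau)(1-2\tau')},\qquad\kappa:=\min\Big(m,\ \max\Big(1,\frac{4\tau}\eta\Big)\Big),$$

$$\beta:=\min\Big(m\mu(1+\theta'),\ \frac{2\theta'}{1-\theta'}\Big),\qquad\lambda:=\begin{cases}1-\mu\theta',&m\ge2,\\1,&m=1.\end{cases}$$

Fix $f\in H$ and $h\in\Sigma_m$, and let $e:=f-h$. We shall construct $R$ with $Re=f_m$ and

$$\|R\|_\infty\le E,\qquad\|R\|_1\le E\,\kappa\,\frac{(1+\theta')(1+\beta)}\lambda. \tag{10}$$

If $f_m=0$, take $R=0$. Otherwise $T:=\{g_1,\dots,g_m\}$ has $m$ distinct elements. Choose $S\subset\mathcal D$ with $\#S=m$ and $h\in\operatorname{span}S$. If $S=T$, then $R=Q_S$ satisfies all the requirements by Lemma 2. So assume that

$$r:=\#(T\setminus S)=\#(S\setminus T)\ge1.$$

List $T\setminus S$ in the order of selection as $w_1,\dots,w_r$, with $w_i=g_{n_i+1}$. We use only the first

$$k:=\min\Big(r,\ 1+\Big\lfloor\frac{m(\tau'-\tau)}\tau\Big\rfloor\Big)$$

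of these elements. We have $(m+k-1)\tau/m\le\tau'$ and $\tau/(\tau'-\tau)=\max(1,4\tau/\eta)$. Together with Lemma 3 and $r\le m$, this gives

$$\theta_{m+k-1}\le\theta',\qquad1\le r/k\le\kappa. \tag{11}$$

For $1\le i\le k$ define

$$\Lambda_i:=S\cup\{w_1,\dots,w_{i-1}\},\qquad u_i:=Q_{\Lambda_i}w_i,\qquad v_i:=P_{\Lambda_i}f_{n_i},$$

$$d_i:=\|f_{n_i}\|_\infty=|\langle f_{n_i},w_i\rangle|>0,\qquad\gamma_i:=\langle e,u_i\rangle.$$

Finally, $\chi$ denotes the indicator function of $T$.

## 4. Main lemmas

**Lemma 4.** *For $1\le i\le k$ we have $f_{n_i}=Q_{\Lambda_i}e+v_i$ and*

$$|\langle v_i,g\rangle|\le\begin{cases}d_i,&g\in\Lambda_i,\\\theta_{m+i-1}\,d_i,&g\in\mathcal D\setminus\Lambda_i.\end{cases} \tag{12}$$

*Moreover,*

$$|\gamma_i|\ge(1-\theta_{m+i-1})\,d_i\ge(1-\theta')\,d_i>0. \tag{13}$$

*Proof.* Both $h$ and $f-f_{n_i}$ lie in the span of $\Lambda_i$, so $Q_{\Lambda_i}f_{n_i}=Q_{\Lambda_i}e$. This proves the identity. Estimate (12) follows from

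$$|\langle v_i,g\rangle|=|\langle f_{n_i},P_{\Lambda_i}g\rangle|\le d_i\|P_{\Lambda_i}g\|_1.$$

Finally, $\gamma_i=\langle Q_{\Lambda_i}e,w_i\rangle=\langle f_{n_i},w_i\rangle-\langle v_i,w_i\rangle$ and $w_i\notin\Lambda_i$. So (12) and (11) give (13). □

We may therefore define

$$R_ix:=Q_T\Big(Q_{\Lambda_i}x+\frac{\langle x,u_i\rangle}{\gamma_i}\,v_i\Big),\qquad R:=\frac1k\sum_{i=1}^kR_i. \tag{14}$$

**Lemma 5.** *We have $Re=f_m$ and $\|R\|_\infty\le E$.*

*Proof.* By Lemma 4, $R_ie=Q_Tf_{n_i}=Q_Tf=f_m$ for each $i$.

Given $x\in H$, put $y:=Q_{\Lambda_i}x$ and $z:=y+\gamma_i^{-1}\langle y,w_i\rangle v_i$, so that $R_ix=Q_Tz$. For $g\in\Lambda_i$ we have $\langle y,g\rangle=0$, and (12) and (13) give $|\langle z,g\rangle|\le\|y\|_\infty/(1-\theta')$. For $g\notin\Lambda_i$ they give

$$|\langle z,g\rangle|\le\|y\|_\infty\Big(1+\frac{\theta'}{1-\theta'}\Big)=\frac{\|y\|_\infty}{1-\theta'}.$$

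Applying Lemma 2 to $Q_T$ and to $Q_{\Lambda_i}$, we get $\|R_ix\|_\infty\le E\|x\|_\infty$. Now average over $i$. □

The next two lemmas control the rank-one terms of (14) in the atomic norm.

**Lemma 6.** *For $1\le i\le k$,*

$$\|Q_Tv_i\|_1\le\frac{rE}\lambda\,|\gamma_i|.$$

*Proof.* Write $v_i=\sum_{a\in\Lambda_i}c_aa$. Fix $a\in\Lambda_i$, and let $\Lambda:=\Lambda_i\setminus\{a\}$. Since $Q_\Lambda a$ lies in the span of $\Lambda_i$ and is orthogonal to $\Lambda$,

$$|c_a|\,\|Q_\Lambda a\|^2=|\langle v_i,Q_\Lambda a\rangle|=|\langle f_{n_i},Q_\Lambda a\rangle|\le(1+\theta')\,d_i.$$

By (1) and (11), $\|Q_\Lambda a\|^2=1-\langle P_\Lambda a,a\rangle\ge1-\mu\theta'$. If $m=1$, then $\Lambda$ is empty and $\|Q_\Lambda a\|=1$. In both cases $|c_a|\le(1+\theta')d_i/\lambda$.

The operator $Q_T$ annihilates every element of $\Lambda_i$ except possibly the $r$ elements of $S\setminus T$. Hence

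$$\|Q_Tv_i\|_1\le r(1+\theta)(1+\theta')\,d_i/\lambda,$$

and (13) completes the proof. □

**Lemma 7.** *For every $g\in\mathcal D$,*

$$\sum_{i=1}^k|\langle g,u_i\rangle|\le\chi(g)+\beta.$$

*Proof.* The vector $u_i$ is a combination of $w_i$ and elements of $\Lambda_i$ whose coefficients have absolute sum at most $1+\theta'$. It is orthogonal to $\Lambda_i$, and $\|u_i\|\le1$. Therefore

$$|\langle g,u_i\rangle|\le\begin{cases}0,&g\in\Lambda_i,\\1,&g=w_i,\\\mu(1+\theta'),&\text{otherwise}.\end{cases} \tag{15}$$

Summing over $i$ gives the bound $\chi(g)+m\mu(1+\theta')$.

It remains to prove the bound $\chi(g)+2\theta'/(1-\theta')$. The sum vanishes for $g\in S$, so let $g\notin S$. The vectors $u_1,\dots,u_{k-1}$ form an orthogonal basis of the orthogonal complement of $\operatorname{span}S$ in $\operatorname{span}\Lambda_k$. Thus

$$P_{\Lambda_k}g=P_Sg+\sum_{i<k}\xi_iu_i,\qquad|\langle g,u_i\rangle|=|\xi_i|\,\|u_i\|^2\le|\xi_i|\quad(i<k).$$

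Substituting $u_i=w_i-P_{\Lambda_i}w_i$, we obtain

$$\sum_{i<k}\xi_iw_i=P_{\Lambda_k}g-P_Sg+\sum_{i<k}\xi_iP_{\Lambda_i}w_i.$$

The set $\Lambda_k$ is independent by (11) and Lemma 2. Comparing the coefficients of $w_1,\dots,w_{k-1}$ gives

$$\sum_{i<k}|\xi_i|\le c+\theta'\sum_{i<k}|\xi_i|,$$

where $c=1$ if $g\in\Lambda_k$, and $c=\theta'$ otherwise.

If $g\in\Lambda_k$, then $\chi(g)=1$ and $\langle g,u_k\rangle=0$. So the whole sum is at most $1/(1-\theta')=\chi(g)+\theta'/(1-\theta')$.

If $g\notin\Lambda_k$, the first $k-1$ terms add up to at most $\theta'/(1-\theta')$. By (15) and $\mu\le\theta'$, the last term is at most $\chi(g)+\theta'/(1-\theta')$. □

**Lemma 8.** *The operator $R$ satisfies the second inequality in (10).*

*Proof.* Let $g\in\mathcal D$. If $g\in\Lambda_i$, then $Q_TQ_{\Lambda_i}g=0$. Otherwise $Q_TQ_{\Lambda_i}g=Q_Tg-Q_TP_{\Lambda_i}g$, where $Q_Tg=0$ if $g\in T$. In all cases,

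$$\|Q_TQ_{\Lambda_i}g\|_1\le(1+\theta)\big(1-\chi(g)+\theta'\big).$$

Put $F:=rE/(k\lambda)$, and note that $F\ge1+\theta$. By (14) and Lemmas 6 and 7,

$$\|Rg\|_1\le F\big(1-\chi(g)+\theta'\big)+F\big(\chi(g)+\beta\big)\le F(1+\theta')(1+\beta).$$

Now use $r/k\le\kappa$ and Lemma 1. □

## 5. Proof of the upper estimates

*Proof of Theorem 3.* Lemmas 5 and 8 establish (10), so it remains to estimate the constants. Since $\tau<1/2$ and $1-2\tau'\ge\eta/2$,

$$E\le\frac4\eta,\qquad\kappa\le2\min\Big(m,\frac1\eta\Big). \tag{16}$$

If $m\ge2$, then $\mu<1/3$ and $m\mu<2/3$, so $\lambda\ge2/3$ and $\beta\le4/3$. If $m=1$, then $\lambda=1$ and $\beta\le2$. In both cases $(1+\theta')(1+\beta)/\lambda\le7$, which proves (5).

Now let $x:=m\mu\le1/20$. Then $\tau=x/(1+\mu)\le x$, so $\kappa=1$ and $\tau'\le2x$. It follows that

$$1+\theta'\le\frac1{1-2x},\qquad1+\beta\le\frac{1-x}{1-2x},\qquad\lambda\ge\frac{1-2x-2x^2}{1-2x}.$$

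Hence (10) gives

$$\|R\|_\infty\le\frac1{(1-x)(1-4x)},\qquad\|R\|_1\le\frac1{(1-4x)(1-2x)(1-2x-2x^2)}.$$

Both right sides are power series with nonnegative coefficients, so they are convex on $[0,1/20]$. They equal $1$ at $x=0$. At $x=1/20$ they are less than $1.35$ and $1.6$, respectively. Thus they are at most $1+7x$ and $1+12x$, which proves (6).

Finally, apply the definition of an interpolation norm, or of its exponent, to $f_m=R(f-h)$. Then take the infimum over $h\in\Sigma_m$. □

*Proof of Theorem 6.* Here $\lambda\ge1-\theta'^2$ and $1+\beta\le(1+\theta')/(1-\theta')$. Hence

$$\frac{(1+\theta')(1+\beta)}\lambda\le\frac{1+\theta'}{(1-\theta')^2}=\frac{1-\tau'}{(1-2\tau')^2}\le\frac4{\eta^2}.$$

Together with (10) and (16), this gives (4) with $B_\infty=4/\eta$ and $B_1=32/\eta^4$. The inequalities for interpolation norms follow as before. The proof of the Corollary below uses only (4). □

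*Proof of the Corollary.* We combine (4) with the recursion of Barron, Cohen, Dahmen and DeVore [1]. Let $\|p\|_1<\infty$, and put $p':=Rp$ and $q':=R(f-h-p)$. Then $f_m=p'+q'$. By (4) and Lemma 1,

$$\|p'\|_1\le B_1\|p\|_1,\qquad\|q'\|^2\le B_1B_\infty\|f-h-p\|^2.$$

For $n\ge m$,

$$\|f_n\|^2=\langle f_n,f_m\rangle\le\|p'\|_1\|f_n\|_\infty+\tfrac12\big(\|f_n\|^2+\|q'\|^2\big).$$

So the nonincreasing sequence $a_n:=\|f_n\|^2-\|q'\|^2$ satisfies $a_n\le2\|p'\|_1\|f_n\|_\infty$.

If $a_{m+j}\le0$, we are done. Otherwise $p'\ne0$, and for $m\le n<m+j$ we have

$$0<a_{n+1}\le a_n-\|f_n\|_\infty^2\le a_n-\frac{a_n^2}{4\|p'\|_1^2}.$$

This implies $1/a_{n+1}\ge1/a_n+1/(4\|p'\|_1^2)$. Summing over $n$ gives $a_{m+j}\le4\|p'\|_1^2/j$. □

*Proof of inequality (8).* We may assume $f_n\ne0$, and we use the notations of Section 3. If $S=T$, then $\|f_m\|_\infty=\|Q_Se\|_\infty\le(1+\theta)\|e\|_\infty$. Otherwise (13) with $i=1$ gives

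$$\|f_{n_1}\|_\infty\le\frac{|\gamma_1|}{1-\theta}\le\frac{1+\theta}{1-\theta}\|e\|_\infty.$$

In both cases $\|f_l\|_\infty\le\|e\|_\infty/\eta$ for some $l\le m$. Since $f_n=Q_{\{g_1,\dots,g_n\}}f_l$, Lemma 2 and (9) give

$$\|f_n\|_\infty\le\frac{1+\mu}{1-(n-1)\mu}\cdot\frac{\|f-h\|_\infty}\eta.$$

Take the infimum over $h$. □

## 6. Proof of the lower estimates

We use equiangular systems, the standard extremal examples for exact recovery. In particular, Herzet, Soussen, Idier and Gribonval [6] showed that each wrong selection makes the coherence condition for recovery more restrictive. The proof of Theorem 5 exploits this effect.

Put $M:=1+1/\mu$. For an integer $L<M$, consider the $L\times L$ matrix with diagonal entries $1$ and all other entries $-\mu$. It is positive definite, so it is the Gram matrix of a $\mu$-coherent basis $\mathcal D_L$ of $\mathbb R^L$. For $g\in\mathcal D_L$,

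$$\Big\langle\sum_ac_aa,\ g\Big\rangle=(1+\mu)\Big(c_g-\frac1M\sum_ac_a\Big). \tag{17}$$

*Sharpness in Theorem 4.* Since $(m+n)\mu<1$, we may take

$$\mathcal D_{m+n+1}=\{\psi_1,\dots,\psi_m,w_1,\dots,w_{n+1}\}.$$

Let $e$ satisfy $\langle e,g\rangle=-1$ for every $g$ in this basis. For $0<\alpha<2/(M-2m)$ put

$$f:=\frac\alpha\mu\sum_{j=1}^m\psi_j+e,\qquad D:=1+\alpha m.$$

Then $\sigma_m(f)_\infty\le1$. By (17), $\langle f,w_i\rangle=-D$ and $|\langle f,\psi_j\rangle|=|\alpha(M-m)-1|<D$.

Suppose that the first $b\le n$ selected elements are all among the $w_i$. By (17), the projection of $f$ onto their span is their sum multiplied by $-D/(\mu(M-b))$. Hence every unselected $g$ satisfies

$$\langle f_b,g\rangle=\langle f,g\rangle-\frac{Db}{M-b}.$$

The largest modulus is $DM/(M-b)$, and it is attained only at the remaining $w_i$. By induction, $\|f_n\|_\infty=DM/(M-n)$. As $\alpha\to2/(M-2m)$, this tends to

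$$\frac{M^2}{(M-2m)(M-n)},$$

which is the constant in (8). □

*Proof of Theorem 5.* Put $\Delta:=M-2m=\eta M$ and $r:=\lfloor m/2\rfloor\ge m/3$.

If $\Delta\ge r$, then $\eta\ge1/7$, and the claimed factor is less than $1$. Take an orthonormal basis $\psi_1,\dots,\psi_{m+1}$ and $f:=2\sum_{j\le m}\psi_j+\psi_{m+1}$. Since $f-f_m\in\Sigma_m$, we have $N(f_m)\ge\sigma_m(f)_N$.

Now let $\Delta<r$. Put $k:=\lfloor\Delta\rfloor+1\le r$ and $\varepsilon:=\Delta/m<1/2$. In the basis $\mathcal D_{m+r}=\{\psi_1,\dots,\psi_m,w_1,\dots,w_r\}$ take

$$f:=\sum_{j=1}^m\psi_j+e,\qquad e:=-\varepsilon\sum_{i=1}^kw_i.$$

Then $f\notin\Sigma_m$ and $\sigma_m(f)_N\le N(e)$.

We claim that OMP first selects $w_1,\dots,w_k$ and then $w_{k+1},\dots,w_r$, up to the order within each group. Suppose this holds for the first $b<r$ steps. The residual $f_b$ keeps the coefficients of $f$ on the unselected elements. By (17), its coefficient on every selected element is

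$$q_b:=\frac{m-\varepsilon(k-b)_+}{M-b}\in[0,1],$$

and the sum of all its coefficients is $Mq_b$. For unselected $g$, therefore,

$$\frac{|\langle f_b,g\rangle|}{1+\mu}=\begin{cases}1-q_b,&g=\psi_j,\\\varepsilon+q_b,&g=w_i,\ i\le k,\\q_b,&g=w_i,\ i>k.\end{cases}$$

For $b<k$, the inequality $\varepsilon+q_b>1-q_b$ is equivalent to $\varepsilon(M+b-2k)>\Delta-b$. It holds because $M-2k>m$. For $b\ge k$ we have $b>\Delta$, so $q_b=m/(M-b)>1/2$. This proves the claim.

After $m$ steps, therefore, exactly $r$ of the $\psi_j$ remain unselected. Let $u$ be their sum. By (17), $f_m$ has the coefficient $q:=r/(M-m)\le1/2$ on each selected element, and

$$\langle f_m,u\rangle=(1+\mu)\,r\,(1-q)\ge r/2.$$

Since $k\mu\le r\mu<1$, we also have

$$\|u\|_1\le r,\qquad\|u\|_\infty\le1,\qquad\|e\|_1\le\varepsilon k,\qquad\|e\|_\infty\le\varepsilon.$$

Consider the operator $Ux:=\dfrac{\langle x,u\rangle}{\langle f_m,u\rangle}\,e$. It maps $f_m$ to $e$, and it satisfies $\|U\|_\infty\le2\varepsilon$ and $\|U\|_1\le2\varepsilon k/r$. For a norm of exponent $s$ we conclude that

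$$\sigma_m(f)_N\le N(e)\le2\varepsilon\,(k/r)^sN(f_m).$$

Finally, $M<5m/2$ gives $\Delta\le5\eta m/2$. Hence

$$2\varepsilon\le5\eta,\qquad\frac kr\le\frac{3(\Delta+1)}m\le10.5\max\Big(\eta,\frac1m\Big).$$

Since $5\cdot10.5<53$, the theorem follows. □
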